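# Kamp's Theorem for Metric Here-and-There at Optimal Logarithmic Cost in the Time Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker et al. translate the metric logic of Here-and-There (MHT), which underlies Metric Equilibrium Logic, into monadic quantified Here-and-There with difference constraints, and prove the translation correct on strict timed traces. We prove the converse and determine how its cost depends on the time constants. Time ranges over the natural numbers, and past operators are allowed. Every first-order formula with one free variable, $n$ symbols and constants at most $K$ is equivalent to a metric formula over the same atoms with at most $f(n)\log K$ distinct subformulas, where $f$ is computable. The equivalence holds on all timed traces, finite or infinite, strict or not. The logarithm is optimal: certain sentences of fixed length require $\Omega(\log K)$ subformulas, even if auxiliary atoms may be projected out of the MHT-models. In contrast, on strict traces, auxiliary atoms combined with minimization can impose any first-order sentence as a constraint on equilibrium models, using a number of symbols independent of $K$.

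## 1 Introduction

Temporal extensions of Answer Set Programming (ASP) describe a dynamic system by the sequences of states it may go through. To deal with durations and deadlines, Becker et al. (2024) attach a time to each state and an interval to each temporal operator. This yields the monotonic logic MHT and its non-monotonic companion, Metric Equilibrium Logic (MEL). Their main result, Theorem 5, embeds MHT into a monadic first-order logic of Here-and-There with difference constraints, $\mathit{QHT}[\preccurlyeq_\delta]$. It assumes that traces are *strict*, that is, that no two states have the same time.

This embedding corresponds to the easy half of the theorem of Kamp (1968). It does not tell us whether every first-order requirement can be written with metric operators, nor at what price. Suppose, for instance, that after each dose of a drug, the first test taken at least $K$ time units later must be normal. Reading $x\preccurlyeq_\delta y$ as "the time of $x$ minus the time of $y$ is at most $\delta$", we can write
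$$
\forall x\forall y\,\big(\mathit{dose}(x)\wedge \mathit{test}(y)\wedge x\preccurlyeq_{-K}y\wedge\neg\exists z\,(\mathit{test}(z)\wedge x\preccurlyeq_{-K}z\wedge z<y)\to \mathit{normal}(y)\big). \tag{1}
$$
A metric operator can jump over $K$ time units, but it cannot ask for the *first* test after the jump. As time is discrete, we could enumerate all possible delays. The classical completeness theorem of Alur and Henzinger (1993) rests on such an enumeration, which makes the formula depend heavily on the granularity of time. If $K$ is one day measured in milliseconds, there are tens of millions of cases.

We show that logarithmically many cases always suffice and are sometimes necessary.

- **Completeness (Theorem 1).** MHT and $\mathit{QHT}[\preccurlyeq_\delta]$ have the same expressive power on all timed traces over $\mathbb N$. A first-order formula with one free variable, $n$ symbols and constants at most $K$ has a metric equivalent with at most $f(n)\log K$ distinct subformulas. No auxiliary atoms are used.
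- **Optimality (Theorem 2).** For certain sentences of fixed length, $\Omega(\log K)$ subformulas are needed. This holds already on finite strict traces, and even if auxiliary atoms may be projected out of the MHT-models.
- **Minimization (Theorem 3).** On strict traces, a first-order sentence can be imposed as a constraint on equilibrium models by a metric formula with auxiliary atoms whose number of symbols does not depend on $K$.

Section 2 recalls the two logics and extends the embedding to non-strict traces. Section 3 develops the converse translation, and Section 4 gives the lower bound. Section 5 deals with equilibrium models. Sections 6 and 7 discuss earlier work and open questions. All proofs are collected in Appendix A.

## 2 Metric and Quantified Here-and-There

We write $[m..n)$, $[m..n]$ and $(m..n]$ for intervals of integers, and $\log$ for the binary logarithm. *Metric formulas* are built from atoms and $\bot$ with $\wedge,\vee,\to$, the future operators $\circ_I,\mathsf U_I,\mathsf R_I$ and the past operators $\bullet_I,\mathsf S_I,\mathsf T_I$. Here $I=[m..n)$ with $m\in\mathbb N$ and $n\in\mathbb N\cup\{\omega\}$, and the index $[0..\omega)$ is omitted.

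We use the abbreviations $\neg\varphi=\varphi\to\bot$, $\top=\neg\bot$, $\Diamond_I\varphi=\top\,\mathsf U_I\,\varphi$, $\Box_I\varphi=\bot\,\mathsf R_I\,\varphi$ and $\widehat\circ_I\varphi=\circ_I\top\to\circ_I\varphi$. The past versions of the last three are $\blacklozenge_I$, $\blacksquare_I$ and $\widehat\bullet_I$.

A *timed HT-trace*, or simply a *trace*, $\mathbf M=(\langle\mathbf H,\mathbf T\rangle,\tau)$ has a length $\lambda$ with $1\le\lambda\le\omega$. It consists of sets of atoms $H_i\subseteq T_i$ for the *states* $i\in[0..\lambda)$ and a non-decreasing timing function $\tau:[0..\lambda)\to\mathbb N$ with $\tau(0)=0$. It is *strict* if $\tau$ is injective, and *total* if $\mathbf H=\mathbf T$. We let $\mathbf M^t=(\langle\mathbf T,\mathbf T\rangle,\tau)$.

**Definition 1 (MHT-satisfaction; Becker et al. 2024).** The clauses for $\bot,\wedge,\vee$ are the usual ones, and:

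1. $\mathbf M,k\models p$ iff $p\in H_k$.
2. $\mathbf M,k\models\varphi\to\psi$ iff $\mathbf M',k\not\models\varphi$ or $\mathbf M',k\models\psi$, for each $\mathbf M'\in\{\mathbf M,\mathbf M^t\}$.
3. $\mathbf M,k\models\circ_I\varphi$ iff $k+1<\lambda$, $\tau(k+1)-\tau(k)\in I$ and $\mathbf M,k+1\models\varphi$.
4. $\mathbf M,k\models\varphi\,\mathsf U_I\,\psi$ iff some $j\ge k$ with $\tau(j)-\tau(k)\in I$ satisfies $\psi$, while all states in $[k..j)$ satisfy $\varphi$.
5. $\mathbf M,k\models\varphi\,\mathsf R_I\,\psi$ iff for each $j\ge k$ with $\tau(j)-\tau(k)\in I$, either $j$ satisfies $\psi$ or some state in $[k..j)$ satisfies $\varphi$.

The clauses for $\bullet_I,\mathsf S_I,\mathsf T_I$ are the mirror images of 3–5.

A *model* of a set of formulas satisfies all of them at state $0$. We use the following facts from Becker et al. (2024, Propositions 1, 3 and 4).

- Satisfaction is *persistent*: whatever holds at a state of $\mathbf M$ holds at that state of $\mathbf M^t$.
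- $\neg\varphi$ holds in $\mathbf M$ iff $\varphi$ fails in $\mathbf M^t$.
- $\widehat\circ_I\varphi$ holds at $k$ iff $\circ_I\top$ fails at $k$ or $\varphi$ holds at $k+1$, and likewise for $\widehat\bullet_I$.

On total traces, all connectives are classical.

*First-order metric formulas* (FOM-formulas) are built with $\bot,\wedge,\vee,\to,\forall,\exists$ from atoms $p(x)$, $x<y$ and $x\preccurlyeq_\delta y$ with $\delta\in\mathbb Z$. The constant $0$ may be used in place of a variable.

**Definition 2 (First-order satisfaction).** In a trace $\mathbf M$, variables range over states, and $0$ and $<$ have their natural meaning. We have $\mathbf M\models p(i)$ iff $p\in H_i$, and $\mathbf M\models i\preccurlyeq_\delta j$ iff $\tau(i)-\tau(j)\le\delta$. Connectives are treated as in Definition 1, and quantifiers as usual.

Again, satisfaction is persistent, and classical on total traces. On strict traces, $x<y$ is equivalent to $x\preccurlyeq_{-1}y$. Identifying each state with its time then turns Definition 2 into the $\mathit{QHT}[\preccurlyeq_\delta]$ semantics of Becker et al., which is based on Pearce and Valverde (2008). Every $\mathit{QHT}[\preccurlyeq_\delta]$-interpretation arises from a strict trace in this way. We quantify over states rather than times only to accommodate non-strict traces.

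A metric formula $\psi$ and a FOM-formula $\varphi(x)$ are *equivalent* if, for all traces $\mathbf M$ and states $i$, we have $\mathbf M,i\models\psi$ iff $\mathbf M\models\varphi(i)$. Once $<$ is primitive, the embedding of Becker et al. no longer needs strictness.

**Proposition 1.** Every metric formula is equivalent to a FOM-formula.

The *length* of a formula is its number of symbols, where an indexed operator or predicate counts as one symbol. Its *constants* are the absolute values of the integers in these indices. Its *depth* is the nesting depth of its temporal operators. Throughout, $K\ge2$ is an integer.

## 3 Translation from Monadic Quantified Here-and-There with Difference Constraints

Our main result is the following converse of Proposition 1.

**Theorem 1 (Kamp's theorem at logarithmic cost).** There is a computable function $f$ with the following property. Let $\varphi(x)$ be a FOM-formula with at most one free variable, length $n$ and constants at most $K$. Then $\varphi(x)$ is equivalent, on all timed HT-traces, to a metric formula $\psi$ over the same atoms such that

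1. $\psi$ has at most $f(n)\log K$ distinct subformulas;
2. $\psi$ has depth at most $f(n)$, constants at most $f(n)K$, and length at most $(2\log K)^{f(n)}$.

For fixed $n$, the number of subformulas is thus linear in the number of bits of $K$. The formula remains polynomial in that number when it is written out without sharing.

The proof has five steps. The first three concern strict total traces, and only the third makes the number of symbols depend on $K$. We call a construction *uniform* if there is a computable $g$ such that, for all $n$ and $K$, inputs of length at most $n$ with constants at most $K$ give outputs of length at most $g(n)$ with constants at most $g(n)K$. Integer parameters count as constants of the input. Uniform constructions are closed under composition.

### Words over the integers

We first pretend that there is a state at every integer time. A *word* assigns a set of atoms to each $t\in\mathbb Z$. *Shift formulas* are evaluated classically on words. They are built from atoms and $\bot$ with Boolean connectives, interval-free $\mathsf U$ and $\mathsf S$, and two further operators:

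- $\mathsf X^c\alpha$, for $c\in\mathbb Z$, holds at $t$ iff $\alpha$ holds at $t+c$;
- $\mathsf F_c\alpha$, for $c\in\mathbb N$, holds at $t$ iff $\alpha$ holds somewhere in $[t..t+c)$.

We write $\mathsf G_c$ for $\neg\mathsf F_c\neg$.

A *pattern* is an expression $\pi=\beta_0^*\alpha_1\beta_1^*\cdots\alpha_k\beta_k^*$, with $k\ge0$, whose *entries* $\alpha_j,\beta_j$ are shift formulas. The statement $\pi[u,v)$ says that $u\le v$ and that there are *witnesses* $x_1<\dots<x_k$ in $[u..v)$ such that $\alpha_j$ holds at $x_j$ and $\beta_j$ holds strictly between $x_j$ and $x_{j+1}$. Here $x_0=u-1$ and $x_{k+1}=v$.

We rely on the untimed theory in the following form.

**Proposition 2 (Kamp 1968; Rabinovich 2014, Theorem 4.4 and Proposition 4.3).** Consider classical first-order formulas over $<$ and monadic predicates.

(a) Each formula with one free variable is equivalent, on all labelled orders that are finite or of type $\omega$, to an interval-free metric formula.

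(b) Each formula with free variables among $z_0,\dots,z_l$ is equivalent, on words, to a Boolean combination of statements $\alpha(z_i)$ and $\pi[z_i,z_j)$. Here $\alpha$ and the entries of $\pi$ use no operators other than Boolean connectives, $\mathsf X^{1}$, $\mathsf X^{-1}$, $\mathsf U$ and $\mathsf S$.

Both translations are effective.

Part (b) is Rabinovich's normal form, cut at the free variables. Its two unbounded parts are temporal formulas. Each stretch between consecutive free variables is a pattern, and $z_i=z_j$ is $\bot^*[z_i,z_j)$.

The next lemma adapts an argument of Hunter, Ouaknine and Worrell (2013) from the reals to the integers. What matters for us is that the length of the result does not grow with $C$.

**Lemma 1.** There is a uniform construction that assigns to a pattern $\pi$ and a number $C\in\mathbb N$ a shift formula $W(\pi,C)$ that holds at $t$ iff $\pi[t,t+C)$.

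An *integer formula* is a classical first-order formula over words with atoms $p(x)$ and $x\le y+c$, for $c\in\mathbb Z$.

**Lemma 2.** There is a uniform construction that turns each integer formula with at most one free variable into an equivalent shift formula.

### Races

In a trace, formulas can only be evaluated at states, and not at the times between them. We show that a single kind of comparison makes up for this.

For an interval $J\subseteq\mathbb Z$, possibly unbounded, let
$$\langle J\rangle\psi=\Diamond_{J\cap\mathbb N}\,\psi\vee\blacklozenge_{(-J)\cap\mathbb N}\,\psi,$$
where an empty index gives $\bot$. This formula holds at $i$ iff some $\psi$-state $j$ has $\tau(j)-\tau(i)\in J$.

**Definition 3 (Race).** In a strict total trace, the *delay* of $\psi$ from offset $a\in\mathbb Z$ at state $i$ is
$$d_{\psi,a}(i)=\min\{\tau(j)-\tau(i)-a\mid j\text{ satisfies }\psi\text{ and }\tau(j)\ge\tau(i)+a\},$$
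with $\min\emptyset=\infty$. The formula $\mathrm{race}(\psi,a;\chi,b)$ holds at $i$ iff $d_{\psi,a}(i)<d_{\chi,b}(i)$.

The *backward race* is defined in the same way from the delays $\tau(i)+a-\tau(j)$ with $\tau(j)\le\tau(i)+a$. *Race formulas* are built from atoms and $\bot$ with Boolean connectives, the operators $\langle J\rangle$, and races in both directions.

For example, on strict total traces, sentence (1) says that no $\mathit{dose}$-state satisfies
$$\mathrm{race}(\mathit{test}\wedge\neg\mathit{normal},K;\ \mathit{test}\wedge\mathit{normal},K).$$

**Lemma 3.** There is a uniform construction that turns each FOM-formula $\varphi(x)$ into a race formula equivalent to it on strict total traces.

### Eliminating races

Call a formula *plain* if it is built from atoms and $\bot$ with Boolean connectives, the operators $\langle J\rangle$, and interval-free $\circ,\bullet,\mathsf U,\mathsf S$.

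To express a race, we do not need the exact value of a delay. It is enough to know it up to a factor of two, because an interval of length between $q$ and $2q$ is covered by two intervals of length about $q$, one attached to each end. We test one of them from the current state and the other from the state that wins the race.

**Lemma 4.** Let $p$ and $p'$ be atoms and $|a|,|b|\le K$. On strict total traces, $\mathrm{race}(p,a;p',b)$ is equivalent to a plain formula of length $O(\log K)$, depth $O(1)$ and constants $O(K)$. The same holds for backward races.

With $K$ equal to one day in milliseconds, this lemma distinguishes 29 ranges of delays in sentence (1).

### Non-strict traces

A *block* is a maximal set of states with the same time. The last block of a trace may be infinite. We collapse each block into one state, whose label records as much about the block as $\varphi$ can see. This is an instance of the composition method of Feferman and Vaught (1959).

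**Lemma 5.** Let $\varphi(x)$ be a FOM-formula of length $n$. To each total trace $\mathbf M$ one can associate a strict total trace $\widehat{\mathbf M}$, over new atoms, whose states are the blocks of $\mathbf M$, such that the following hold. We write $\hat\imath$ for the block of $i$.

(a) There are metric formulas $\zeta_1,\dots,\zeta_l$ and FOM-formulas $\varphi_1,\dots,\varphi_l$ such that $\mathbf M\models\varphi(i)$ iff, for some $j$, both $\mathbf M,i\models\zeta_j$ and $\widehat{\mathbf M}\models\varphi_j(\hat\imath)$.

(b) Each plain formula $\theta$ over the new atoms has a lifting $\theta^\uparrow$ such that $\mathbf M,i\models\theta^\uparrow$ iff $\widehat{\mathbf M},\hat\imath\models\theta$. It is obtained by replacing each atom by a metric formula, and $\circ,\bullet$ by fixed expressions in which the argument occurs once.

The number $l$ and the lengths of the $\zeta_j$, the $\varphi_j$ and the replacements are bounded by a computable function of $n$. All their constants are at most $1$ or occur in $\varphi$.

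### Non-total traces

Let $\mathcal A$ be a finite alphabet and $\mathcal A'=\{p'\mid p\in\mathcal A\}$ a disjoint copy. For a trace $\mathbf M$ over $\mathcal A$, let $\mathbf M^\sharp$ be the total trace with the same timing whose state $i$ carries $H_i\cup\{p'\mid p\in T_i\}$. A metric formula $\theta$ over $\mathcal A\cup\mathcal A'$ is *hereditary* if $\mathbf M^\sharp,i\models\theta$ implies $(\mathbf M^t)^\sharp,i\models\theta$, for all $\mathbf M$ and $i$.

**Lemma 6.** For every hereditary $\theta$ there is a metric formula $\psi$ over $\mathcal A$ such that $\mathbf M,i\models\psi$ iff $\mathbf M^\sharp,i\models\theta$, for all $\mathbf M$ and $i$. Passing from $\theta$ to $\psi$ multiplies the length and the number of subformulas by $O(|\mathcal A|+1)$, increases the depth by at most one, and introduces no new positive constants.

Theorem 1 follows by applying Lemmas 3–6 to the usual classical encoding of $\varphi$ over $\mathcal A\cup\mathcal A'$.

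## 4 Optimality

Consider the atom-free sentence
$$\Phi_K=\forall x\forall x'\forall z\,\big(x<x'\wedge x'\preccurlyeq_{-K}z\to\exists y\,(x\preccurlyeq_{-K}y\wedge y\preccurlyeq_{K-1}x')\big).$$
Its length does not depend on $K$, and its truth depends only on $\tau$. Let $\mathrm{succ}_K(i)$ be the first state whose time is at least $\tau(i)+K$, if there is one. On strict traces, $\Phi_K$ says that the partial function $\mathrm{succ}_K$ is injective. In the terms of our example, if every state gives a dose and takes a test, then no test has to serve for two doses.

**Theorem 2 (Lower bound).** Let $K\ge6$, and let $\mathcal C$ be either the class of all finite or the class of all infinite strict timing functions. Let $\psi$ be a metric formula over any alphabet such that, for all $\tau\in\mathcal C$,
$$\tau\text{ satisfies }\Phi_K\quad\text{iff}\quad\psi\text{ has a model with timing function }\tau .$$
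Then $\psi$ has at least $\frac1{96}\lfloor\log_3(K/2)\rfloor$ distinct subformulas whose main operator is temporal.

The theorem puts no restriction on the constants or the depth of $\psi$. The idea is that an interval is only useful on traces whose states are spaced at a distance comparable to its width. Much narrower intervals can be dodged, and much wider ones notice only a few states. There are logarithmically many scales to be covered.

**Corollary 1.** For every sufficiently large fixed $n$, the worst-case number of subformulas needed to express a FOM-formula of length at most $n$ with constants at most $K$ is $\Theta(\log K)$.

## 5 Equilibrium Models

A total model $(\langle\mathbf T,\mathbf T\rangle,\tau)$ of a set of metric formulas and FOM-sentences is an *equilibrium model* if there is no model $(\langle\mathbf H,\mathbf T\rangle,\tau)$ with $\mathbf H\ne\mathbf T$. On strict traces, this gives the metric and the quantified equilibrium models of Becker et al. Since Theorem 1 preserves all models, it also preserves equilibrium models in every context.

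**Corollary 2.** For a FOM-sentence $\varphi$, the formula $\psi$ of Theorem 1 is such that $\Gamma\cup\{\varphi\}$ and $\Gamma\cup\{\psi\}$ have the same equilibrium models, for every metric theory $\Gamma$.

Over the empty alphabet, every model is in equilibrium. So Theorem 2 also applies to translations that preserve only equilibrium models and use no auxiliary atoms. Hence neither minimization nor auxiliary atoms alone remove the logarithm. For constraints, the two together do.

**Theorem 3 (First-order constraints).** There is a uniform construction that assigns to each FOM-sentence $\varphi$ a metric formula $\psi$, over the atoms of $\varphi$ and a set $\mathcal B$ of fresh atoms, with the following property. For every metric theory $\Gamma$ not mentioning $\mathcal B$, deleting the atoms in $\mathcal B$ is a bijection from the strict equilibrium models of $\Gamma\cup\{\psi\}$ onto those strict equilibrium models of $\Gamma$ that satisfy $\varphi$.

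Take $\Gamma=\emptyset$ and $\varphi=\Phi_K$. The strict timing functions satisfying $\Phi_K$ are then defined by the equilibrium models of a formula of length $O(1)$. Defining them by MHT-models takes $\Theta(\log K)$ subformulas, whichever auxiliary atoms are used.

## 6 Related Work

The translation into quantified Here-and-There is due to Aguado et al. (2023) for untimed traces and to Becker et al. (2024) for strict timed ones. Becker et al. (2026) implement fragments of MEL. Diéguez et al. (2026) reduce metric formulas to logic programs, with a size bound polynomial in the numerical values of the constants. These translations all start from temporal or metric formulas, whereas ours ends there.

For classical logic over natural-number time, expressive completeness goes back to Alur and Henzinger (1993). They record time differences up to the largest constant and apply the untimed theorem, so $K$ enters the input of a non-elementary translation. In our construction, the untimed theorem is only applied to formulas whose length is independent of $K$. We know of no earlier logarithmic upper or lower bound for this translation, even on total traces.

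Over the reals with continuous semantics, metric temporal logic with rational constants is expressively complete (Hunter, Ouaknine and Worrell 2013; see also Hunter 2013). The subdivision into cells in Lemma 1 is theirs. In place of their separation theorem, Lemma 2 uses a reduction to statements with two variables, in the spirit of Antonopoulos et al. (2015) and Fortin (2019).

On dense timed words, completeness fails (Prabhakar and D'Souza 2006; Pandya and Shah 2011). Ho, Ouaknine and Worrell (2019) restore it, for rational constants, by adding generalized until and since operators. Our races are variants of these operators, and Lemma 3 is an integer-time counterpart of their theorem that is uniform in the constants. Lemma 4 and Theorem 2 determine the cost of doing without the additional operators.

Several other devices are borrowed. Covering an interval by two overlapping blocks is the sparse-table technique for range queries (Bender and Farach-Colton 2000). The encoding with primed atoms is standard (Pearce, Tompits and Woltran 2009; Ferraris, Lee and Lifschitz 2011). Implications into excluded-middle formulas, as in Lemma 6, occur in the description of HT-countermodels by Cabalar and Ferraris (2007) and in the strong equivalence proof of Becker et al. (2024). Theorem 3 uses minimality as a universal quantifier, following Eiter and Gottlob (1995).

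## 7 Conclusion

Over natural-number time, MHT is exactly as expressive as monadic quantified Here-and-There with difference constraints. For first-order formulas of bounded length, the worst-case number of subformulas in the translation is proportional to the number of bits of the constants. The dependence on the length cannot be elementary, since this already fails for the untimed classical translation (see Rabinovich 2014).

Our translation uses past operators, and we do not know whether sentences can be translated without them at the same cost. We have not shown that the bound on the unshared length is optimal. Finally, Theorem 3 treats a sentence as a constraint. It remains open whether auxiliary atoms also remove the logarithm when the equilibrium models of the sentence itself are to be captured.

## Appendix A Proofs

**Proof of Proposition 1.** For $I=[m..n)$, let $\Delta_I(x,y)$ be $x\preccurlyeq_{-m}y\wedge y\preccurlyeq_{n-1}x$, dropping the second conjunct if $n=\omega$. It says that $\tau(y)-\tau(x)\in I$. Write $x\le y$ for $\neg(y<x)$. Let $[p]_x=p(x)$, let $[\cdot]_x$ commute with the Boolean connectives, and put
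$$
\begin{aligned}
[\circ_I\psi]_x&=\exists y\,(x<y\wedge\neg\exists z\,(x<z<y)\wedge\Delta_I(x,y)\wedge[\psi]_y),\\
[\varphi\,\mathsf U_I\,\psi]_x&=\exists y\,(x\le y\wedge\Delta_I(x,y)\wedge[\psi]_y\wedge\forall z\,(x\le z<y\to[\varphi]_z)),\\
[\varphi\,\mathsf R_I\,\psi]_x&=\forall y\,(x\le y\wedge\Delta_I(x,y)\to[\psi]_y\vee\exists z\,(x\le z<y\wedge[\varphi]_z)).
\end{aligned}
$$
The past operators are treated symmetrically. A formula $\gamma$ without monadic predicates has the same truth value in $\mathbf M$ and $\mathbf M^t$. By persistence, $\gamma\to\alpha$ then holds in $\mathbf M$ iff $\gamma$ fails or $\alpha$ holds in $\mathbf M$. So each line transcribes the corresponding clause of Definition 1, and the claim follows by induction. ∎

**Proof of Lemma 1.** We use induction on the number $k$ of witnesses, and take $t=0$ in the explanations. For $k=0$, take $\mathsf G_C\beta_0$. For $k\ge1$ and $C\le2k$, take the disjunction over all placements of the witnesses, describing each of the $C$ positions by a shift.

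Now let $k\ge1$ and $C\ge2k+1$, and put $\nu=\lfloor C/(2k+1)\rfloor\ge1$. Then $(2k+1)\nu\le C<(4k+2)\nu$. Let $A$ consist of $C-\nu$ and the multiples of $\nu$ in $[0..C-\nu]$, so that $|A|\le4k+3$. The formula $W(\pi,C)$ is a disjunction of three kinds of formulas, each of which implies $\pi[0,C)$.

*Splitting formulas.* For $a\in A$ and $0<j<k$, take
$$W(\beta_0^*\alpha_1\cdots\alpha_j\beta_j^*,\,a)\wedge\mathsf X^aW(\beta_j^*\alpha_{j+1}\cdots\alpha_k\beta_k^*,\,C-a).$$
Both patterns have fewer than $k$ witnesses. The formula implies $\pi[0,C)$. It holds whenever $\pi[0,C)$ has witnesses with $x_j<a\le x_{j+1}$.

*Forward formulas.* Write $\beta\,\mathsf U^\nu\gamma$ for $(\beta\,\mathsf U\,\gamma)\wedge\mathsf F_\nu\gamma$, which says that the until is fulfilled at a distance less than $\nu$. Put
$$\gamma_k=\alpha_k\wedge\mathsf X^1\mathsf G_\nu\beta_k,\qquad \gamma_j=\alpha_j\wedge\mathsf X^1(\beta_j\,\mathsf U^\nu\gamma_{j+1})\quad(1\le j<k).$$
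For any $a\ge0$ with $a+(k+1)\nu\le C$, consider
$$\mathsf G_a\beta_0\wedge\mathsf X^a(\beta_0\,\mathsf U^\nu\gamma_1)\wedge\mathsf X^{a+\nu}\mathsf G_{C-a-\nu}\beta_k. \tag{2}$$

If (2) holds, we obtain points with $a\le x_1<a+\nu$ and $x_j<x_{j+1}\le x_j+\nu$ that satisfy all requirements up to $x_k$. In particular, $a\le x_k<a+k\nu<C$. Moreover, $\beta_k$ holds on $(x_k..x_k+\nu]$ and on $[a+\nu..C)$, and these intervals cover all points strictly between $x_k$ and $C$. Hence $\pi[0,C)$.

Conversely, suppose that $\pi[0,C)$ has all its witnesses in $[a..a+\nu)$. Then $x_k+\nu<a+2\nu\le C$, so $\beta_k$ holds on $(x_k..x_k+\nu]$, and (2) follows.

We include (2) for all $a\in A$ with $a\le k\nu$. These satisfy $a+(k+1)\nu\le C$.

*Backward formulas.* Let $a\in A$ with $a>k\nu$. The reflection $u\mapsto C-1-u$ maps $[a..a+\nu)$ to $[a'..a'+\nu)$, where $a'=C-a-\nu\ge0$ and $a'+(k+1)\nu\le C$. We include the mirror image of (2) for $a'$ and the reversed pattern, prefixed by $\mathsf X^{C-1}$. Mirroring leaves the entries unchanged and replaces the surrounding operators $\mathsf U$, $\mathsf X^c$, $\mathsf F_c$ by $\mathsf S$, $\mathsf X^{-c}$, $\mathsf X^{1-c}\mathsf F_c$. By symmetry, this formula implies $\pi[0,C)$, and it holds whenever there are witnesses that all lie in $[a..a+\nu)$.

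It remains to see that $\pi[0,C)$ implies some disjunct. Given witnesses, let $a$ be the largest element of $A$ with $a\le x_k$. Then $x_k<a+\nu$. If $x_1<a$, a splitting formula holds. Otherwise, the forward or backward formula for $a$ holds.

The number of disjuncts is bounded in terms of $k$, and no new constant exceeds $C+1$. So the construction is uniform. ∎

**Proof of Lemma 2.** Let $x_0$ be the free variable, and assume that it is never bound. A *basic statement* has the form $\pi[x+a,y+b)$, for variables $x,y$, not necessarily distinct, and integers $a,b$. By Lemma 1, a basic statement with $x=y$ is equivalent to a shift formula evaluated at $x$, namely $\mathsf X^aW(\pi,b-a)$, or $\bot$ if $b<a$.

We show by induction that each subformula is equivalent to a Boolean combination of basic statements whose variables are free in it or equal to $x_0$. The atom $p(x)$ is $p^*[x,x+1)$, and $x\le y+c$ is $\top^*[x,y+c)$. Boolean connectives are immediate.

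Consider $\exists y\,B$, where $B$ is a Boolean combination of basic statements. We first remove the offsets from $y$. Statements with $y$ at both ends become shift formulas evaluated at $y$. For the other statements involving $y$, let $\mathsf X^c\pi$ be $\pi$ with $\mathsf X^c$ prefixed to every entry, and use
$$\pi[x+a,y+b)\iff(\mathsf X^b\pi)[x+a-b,\,y),\qquad \pi[y+a,x+b)\iff(\mathsf X^a\pi)[y,\,x+b-a).$$

Next, replace each term $x+c$ with $x\ne y$ by a fresh variable, and each entry and each shift formula evaluated at $y$ by a fresh monadic predicate. Then $\exists y\,B$ can be written as a first-order formula over $<$ and monadic predicates. Its length is bounded in terms of the length of $B$ alone.

Apply Proposition 2(b), with $x_0$ as an additional free variable, and undo the replacements. Since $\alpha(z)$ is $\alpha^*[z,z+1)$, the result is a Boolean combination of basic statements without $y$.

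At the end, only $x_0$ remains, so Lemma 1 gives a shift formula. Each step is uniform, and the number of steps is at most the length of the input. ∎

**Proof of Lemma 3.** Given a strict total trace, let $E$ be the range of $\tau$, and let $e$ be a fresh atom. Let $w$ be the word with $w(\tau(i))=T_i\cup\{e\}$ and $w(t)=\emptyset$ for $t\notin E$.

In $\varphi$, replace $0$ by a quantified variable required to denote the first state. Relativize all quantifiers to $e$, and replace $x\preccurlyeq_\delta y$ by $x\le y+\delta$ and $x<y$ by $x\le y-1$. The resulting integer formula holds at $\tau(i)$ in $w$ iff $\varphi(i)$ holds in the trace.

By Lemma 2, it now suffices to construct uniformly, for each shift formula $\alpha$ and each $a\in\mathbb Z$, a race formula $\alpha^a$ that holds at $i$ iff $\alpha$ holds at $\tau(i)+a$ in $w$.

*Supports.* Call a finite non-empty set $\Sigma\subseteq\mathbb Z$ a *support* of $\alpha$ if, in every such word, whenever $\alpha$ has different truth values at $t$ and $t+1$, both points lie in $E+\Sigma$. We obtain supports $\Sigma(\alpha)$ as follows.

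- For atoms and $\bot$, take $\{-1,0,1\}$. For Boolean connectives, take the union of the supports of the arguments.
- For $\mathsf X^c\alpha$, take $\Sigma(\alpha)-c$.
- For $\mathsf F_c\alpha$ with $c\ge1$, take $\Sigma(\alpha)\cup(\Sigma(\alpha)-c+1)$. If $\mathsf F_c\alpha$ changes from true to false between $t$ and $t+1$, so does $\alpha$. If it changes from false to true, then $\alpha$ does so between $t+c-1$ and $t+c$. We treat $\mathsf F_0\alpha$ as $\bot$.
- For $\alpha\,\mathsf U\,\beta$ and $\alpha\,\mathsf S\,\beta$, take $\Sigma(\alpha)\cup\Sigma(\beta)$. If neither argument changes between $t$ and $t+1$, the formula does not change either.

Suppose that $\alpha$ is false at $t=\tau(i)+a$ and that $\Sigma$ is a support of $\alpha$. The first later time at which $\alpha$ holds, if there is one, has the form $\tau(j)+s$ with $s\in\Sigma$. Hence its distance from $t$ is
$$\min_{s\in\Sigma}d_{\alpha^s,\,a-s}(i), \tag{3}$$
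and this value is $\infty$ if there is no such time.

*Translation.* Let $(\cdot)^a$ commute with the Boolean connectives, and put
$$p^a=\langle[a..a]\rangle p,\qquad e^a=\langle[a..a]\rangle\top,\qquad(\mathsf X^c\alpha)^a=\alpha^{a+c},$$
$$(\mathsf F_c\alpha)^a=\alpha^a\vee\bigvee_{s\in\Sigma(\alpha)}\langle[a-s..a-s+c)\rangle\alpha^s\qquad(c\ge1).$$
The last clause is correct by (3).

For until, let $\gamma=\neg\alpha\wedge\neg\beta$ and $\Sigma=\Sigma(\alpha)\cup\Sigma(\beta)$, which is a support of both $\beta$ and $\gamma$. The formula $\alpha\,\mathsf U\,\beta$ holds at $t$ iff, from $t$ on, $\beta$ occurs and does so strictly before any occurrence of $\gamma$. If $\beta$ is false and $\alpha$ is true at $t$, then (3) applies to both $\beta$ and $\gamma$. So we may take
$$(\alpha\,\mathsf U\,\beta)^a=\beta^a\vee\Big(\alpha^a\wedge\bigvee_{s\in\Sigma}\bigwedge_{s'\in\Sigma}\mathrm{race}(\beta^s,a-s;\ \gamma^{s'},a-s')\Big).$$
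Since is treated in the same way with backward races.

The cardinality of $\Sigma(\alpha)$ is bounded in terms of the length of $\alpha$. Its elements have absolute value at most that length times $K$. So the construction is uniform. ∎

**Proof of Lemma 4.** Fix a state $i$ and write $t=\tau(i)$, $d=d_{p,a}(i)$, $d'=d_{p',b}(i)$ and $c=b-a$. Let
$$Q=\{0\}\cup\{2^k\mid0\le k\le\lceil\log K\rceil\}.$$
The intervals $[q..2q]$ with $q\in Q$ cover $[0..2K]$.

*Short delays.* For $q\in Q$, put
$$\rho_q=\neg\langle[b..b+q)\rangle p'\ \wedge\ \langle[a+q..a+2q]\rangle\big(p\wedge\neg\langle[c-q..c]\rangle p'\big).$$
Consider a $p$-state at time $t+a+u$ with $q\le u\le2q$. Evaluated with this state as witness, the two negated conditions exclude $p'$ from $[t+b..t+b+q)$ and from $[t+b+u-q..t+b+u]$. The union of these intervals is exactly $[t+b..t+b+u]$.

So $\rho_q$ holds iff there is such a $p$-state with $u<d'$. Consequently, $\bigvee_q\rho_q$ implies $d<d'$, and it holds whenever $d<d'$ and $d\le2K$.

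*Long delays.* Put
$$\eta=\neg\langle[a..K]\rangle p\wedge\neg\langle[b..K]\rangle p'.$$
If $\eta$ fails, then $\min(d,d')\le2K$, so the race holds iff $\bigvee_q\rho_q$ does.

Suppose that $\eta$ holds. Let $k$ be the last state with $\tau(k)\le t+K$. It exists because the trace is strict, and $k\ge i$. The delays $d$ and $d'$ are attained at the first $p$-state $y$ and the first $p'$-state $z$ after $k$, if these exist. Thus $d<d'$ iff $y$ exists, and either $z$ does not exist or $\tau(z)>\tau(y)+c$. This is the case iff $k$ satisfies
$$
\gamma=\begin{cases}
\circ\big(\neg p'\ \mathsf U\ (p\wedge\neg\langle[0..c]\rangle p')\big)&\text{if }c\ge0,\\[2pt]
\circ\Diamond p\wedge\neg\circ\big(\neg p\ \mathsf U\ (p'\wedge\neg\langle[0..-c)\rangle p)\big)&\text{if }c<0.
\end{cases}
$$
In the second case, given that $y$ exists, the negated formula says that $z$ exists and $\tau(y)\ge\tau(z)-c$.

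To evaluate $\gamma$ at $k$ from $i$, put
$$\sigma_q=\neg\langle(K-q..K]\rangle\neg\gamma\ \wedge\ \langle[K-2q..K-q]\rangle\neg\langle[0..q]\rangle\neg\gamma .$$
By the same covering argument, $\sigma_q$ holds iff, for some $u\in[q..2q]$, there is a state at time $t+K-u$ and all states with times in $[t+K-u..t+K]$ satisfy $\gamma$. This implies that $k$ satisfies $\gamma$. Conversely, if $k$ satisfies $\gamma$, we can take $u=t+K-\tau(k)\in[0..K]$.

The race is therefore equivalent to
$$\bigvee_{q\in Q}\rho_q\ \vee\ \Big(\eta\wedge\bigvee_{q\in Q}\sigma_q\Big).$$
As $|Q|=\lceil\log K\rceil+2$, the stated bounds follow. The argument only uses that the times of the states are distinct integers, so its mirror image handles backward races. ∎

**Proof of Lemma 5.** Eliminate the constant $0$ as in Lemma 3, and let $r\le n+2$ be the quantifier rank of the result. The *type* of a structure is its equivalence class for formulas of quantifier rank at most $r$. Over a finite relational signature, there are finitely many types, each defined by a Hintikka formula. Their number and the lengths of these formulas are computably bounded in $r$ and the signature.

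View each block as a linear order labelled with the atoms of $\varphi$. The trace $\widehat{\mathbf M}$ has one state per block, with the time of that block, labelled by a single new atom that names the type of the block. We take types of $\widehat{\mathbf M}$ in the signature consisting of $<$, the new atoms, and the predicates $\preccurlyeq_\delta$ occurring in $\varphi$.

(a) We claim that the truth of $\varphi(i)$ is determined by two types: that of $\widehat{\mathbf M}$ with $\hat\imath$ distinguished, and that of the block $\hat\imath$ with $i$ distinguished.

Suppose that two pointed traces agree on both types. Duplicator wins the $r$-round Ehrenfeucht–Fraïssé game on them as follows. She selects the block of her answer by a winning strategy for the collapsed traces. Matched blocks carry the same atom and so have the same type. Within each pair of matched blocks, she follows a winning strategy for that pair, using the pointed game for the distinguished blocks. This preserves the atoms and the order. It also preserves each $\preccurlyeq_\delta$, which depends only on the blocks. The claim follows.

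Enumerate the types of pointed blocks by $j=1,\dots,l$. Let $\varphi_j$ be the disjunction of the Hintikka formulas of those pointed collapsed traces that arise from some $\mathbf M\models\varphi(i)$ whose pointed block has type $j$.

Let $o=\circ_{[0..1)}\top$. Two states $x\le y$ lie in the same block iff $o$ holds throughout $[x..y)$. So "the pointed block of $x$ has type $j$" is first-order expressible from $<$, the atoms and $o$, by a formula of bounded length. Proposition 2(a) turns it into $\zeta_j$.

(b) Replace each new atom by the disjunction of the $\zeta_j$ whose underlying block type it names. Keep the Boolean connectives, $\langle J\rangle$, $\mathsf U$ and $\mathsf S$, and put
$$(\circ\theta)^\uparrow=(\circ_{[0..1)}\top)\ \mathsf U\ (\circ_{[1..\omega)}\theta^\uparrow),\qquad(\bullet\theta)^\uparrow=(\bullet_{[0..1)}\top)\ \mathsf S\ (\bullet_{[1..\omega)}\theta^\uparrow).$$
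These two formulas move to the first state of the next block and to the last state of the previous block.

By induction, lifted formulas are constant on blocks and have the required truth value. The operator $\langle J\rangle$ depends only on times. A witness for $\mathsf U$ can be taken to be the current state or the first state of a later block. A witness for $\mathsf S$ can be taken to be the current state or the last state of an earlier block, and earlier blocks are finite. ∎

**Proof of Lemma 6.** Since $\theta$ is only evaluated on total traces, we may put it in negation normal form, using the dual pairs $\circ_I/\widehat\circ_I$, $\bullet_I/\widehat\bullet_I$, $\mathsf U_I/\mathsf R_I$ and $\mathsf S_I/\mathsf T_I$. Above the literals, all connectives are then monotone. On any trace, their satisfaction clauses refer only to the truth of the arguments in that same trace.

Let
$$\mathit{tot}=\bigwedge_{p\in\mathcal A}\big(\Box(p\vee\neg p)\wedge\blacksquare(p\vee\neg p)\big).$$
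At any state, $\mathit{tot}$ holds iff the trace is total. Obtain $\theta_1$ from $\theta$ by replacing literals as follows:
$$p\mapsto p,\qquad\neg p\mapsto(p\to\mathit{tot}),\qquad p'\mapsto\neg\neg p,\qquad\neg p'\mapsto\neg p.$$
Obtain $\theta_0$ from $\theta$ by erasing all primes, and put $\psi=\theta_1\wedge\neg\neg\theta_0$. Observe that $\mathbf M,i\models\neg\neg\theta_0$ iff $(\mathbf M^t)^\sharp,i\models\theta$.

Suppose that $\mathbf M$ is not total. Then $\mathit{tot}$ is false in $\mathbf M$ and true in $\mathbf M^t$, so $p\to\mathit{tot}$ holds at $j$ iff $p\notin H_j$. Thus each replacement has the same truth value in $\mathbf M$ as its literal has in $\mathbf M^\sharp$. It follows that $\mathbf M,i\models\theta_1$ iff $\mathbf M^\sharp,i\models\theta$. Since $\theta$ is hereditary, the latter implies $\mathbf M,i\models\neg\neg\theta_0$.

Suppose that $\mathbf M$ is total. Then $\mathbf M,i\models\neg\neg\theta_0$ iff $\mathbf M^\sharp,i\models\theta$. Each replacement is true in $\mathbf M$ wherever its literal is true in $\mathbf M^\sharp$. By monotonicity, $\mathbf M^\sharp,i\models\theta$ implies $\mathbf M,i\models\theta_1$.

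In both cases, $\psi$ is as required. The size bounds are immediate from the construction. ∎

**Proof of Theorem 1.** Let $\mathcal A$ be the set of atoms of $\varphi$. Other atoms affect neither formula, so we consider traces over $\mathcal A$.

Let $\varphi'$ be $\varphi$ with all monadic predicates primed. Let $(\cdot)^*$ fix atomic formulas, commute with $\wedge,\vee,\forall,\exists$, and satisfy
$$(\alpha\to\beta)^*=(\alpha^*\to\beta^*)\wedge(\alpha'\to\beta').$$
By induction, $\mathbf M^t\models\varphi(i)$ iff $\mathbf M^\sharp\models\varphi'(i)$, and $\mathbf M\models\varphi(i)$ iff $\mathbf M^\sharp\models\varphi^*(i)$. The formula $\varphi^*$ has length $O(n^2)$ and the same constants as $\varphi$.

Apply Lemma 5 to $\varphi^*$, and Lemma 3 to each resulting $\varphi_j$. For some computable $g$, this gives at most $g(n)$ race formulas, of length at most $g(n)$ and with constants at most $K'=g(n)K$. As $K\ge2$, we have $\log K'\le(1+\log g(n))\log K$.

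Eliminate the races from the inside out by Lemma 4, substituting their arguments for $p$ and $p'$. Each elimination adds $O(\log K')$ distinct subformulas, increases the depth by $O(1)$, and multiplies the length by $O(\log K')$. There are at most $g(n)$ eliminations per formula. Call the resulting plain formulas $\theta_j$.

By Lemma 5, the formula $\theta=\bigvee_j(\zeta_j\wedge\theta_j^\uparrow)$ is equivalent to $\varphi^*$ on all total traces. Hence $\mathbf M^\sharp,i\models\theta$ iff $\mathbf M\models\varphi(i)$. By persistence of $\varphi$, the formula $\theta$ is hereditary, and Lemma 6 yields $\psi$.

Lifting and Lemma 6 change the size measures only by factors computably bounded in $n$. All the bounds therefore hold for a suitable computable $f$. ∎

**Proof of Theorem 2.** By persistence, $\psi$ has a model with timing $\tau$ iff it has a total one. So we reason classically on strict total traces.

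*Step 1: a plain form.* Express $\mathsf R_I$ and $\mathsf T_I$ by negation, $\mathsf U_I$ and $\mathsf S_I$. Then apply the following equivalences and their mirror images:
$$
\begin{aligned}
\circ_{[m..n)}\alpha&\equiv\circ\alpha\wedge\neg\langle[1..m)\rangle\top\wedge\langle[1..n)\rangle\top,\\
\alpha\,\mathsf U_{[0..n)}\,\beta&\equiv\langle[0..n)\rangle\beta\wedge(\alpha\,\mathsf U\,\beta),\\
\alpha\,\mathsf U_{[m..n)}\,\beta&\equiv\langle[m..n)\rangle\beta\wedge\neg\langle[0..m)\rangle\neg\big(\alpha\,\mathsf U\,(\alpha\wedge\circ\beta)\big)\qquad(m>0).
\end{aligned}
$$
The first is immediate from strictness. The other two are from Becker et al. (2024, Proposition 11), following D'Souza and Tabareau (2004).

Regard $\langle J\rangle$ as primitive, and replace it by $\bot$ when $J$ is empty. We obtain a plain formula with $s$ distinct subformulas of the form $\langle J\rangle\chi$, where $s$ is at most twice the number of temporal subformulas of $\psi$. Let $\ell=\lfloor\log_3(K/2)\rfloor$, and assume for a contradiction that $s<\ell/48$.

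*Step 2: an unused scale.* The *width* of $\langle J\rangle\chi$ is $w=|J|\in\{1,2,\dots,\infty\}$. For $1\le j\le\ell$, let $h_j=K/3^j\ge2$. Summing two geometric series gives
$$\sum_j\min(w/h_j,\ h_j/w)\le3$$
for every $w$. As $3s<\ell/16$, there is a $j$ for which the sum of $\min(w/h_j,h_j/w)$ over all $s$ subformulas is less than $1/16$.

Put $h=h_j$ and write $3^j=2u+1$, so that $K=(2u+1)h$ and $u\ge1$. Call a subformula and its interval *narrow* if $w\le h$, and *wide* otherwise. Then
$$\sum_{\text{narrow}}w<\frac h{16},\qquad\sum_{\text{wide}}\frac hw<\frac1{16}. \tag{4}$$

*Step 3: a timing function that dodges the narrow intervals.* Call an integer $v$ *clear* of a set $V\subseteq\mathbb Z$ if no narrow interval contains $v-v'$ or $v'-v$ for any $v'\in V$.

Suppose that the elements of $V$ are more than $3h/2$ apart. We claim that every half-open real interval $Z$ of length $h/2$ contains an integer clear of $V$. Fix a narrow $J$ and one of the two signs. The points $v'$ that can exclude an element of $Z$ lie in $Z-J$ or $Z+J$, respectively, a set of diameter less than $3h/2$. So at most one $v'\in V$ does, and it excludes at most $w$ integers. By (4), fewer than $h/8$ integers are excluded in total. But $Z$ contains at least $\lfloor h/2\rfloor\ge h/4$ integers, which proves the claim.

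Put $N=16s+1$, and let $\lambda$ be $u+N+2$ or $\omega$, according to $\mathcal C$. Starting from $\tau(0)=0$, choose successively
$$\tau(i)\in[2ih,\ 2ih+h/2)$$
clear of all earlier times. These times are more than $3h/2$ apart, so the claim applies. We have
$$\tau(i)+K\in[\,2(i+u)h+h,\ 2(i+u)h+3h/2\,). \tag{5}$$
Thus $\mathrm{succ}_K(i)=i+u+1$ wherever it is defined, and $\tau$ satisfies $\Phi_K$. Fix a total model of $\psi$ with timing $\tau$.

*Step 4: a state that the wide intervals do not notice.* For a wide subformula $\langle J\rangle\chi$, let $P$ be the set of times of $\chi$-states in this model, and let $Y=P-J$. The subformula holds at $i$ iff $\tau(i)\in Y$.

Call $k\in[u+1..u+N]$ *critical* for this subformula if one of the following holds:

- (i) $k$ is a $\chi$-state, and there is no earlier $\chi$-state within $w/2$ time units, or no later one within $w/2$ time units;
- (ii) $[2kh,2kh+2h)$ contains the least or the greatest element of a maximal interval of $Y$.

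The intervals in (ii) are disjoint, contain the respective times $\tau(k)$, and together form an interval of length $2hN$. The $\chi$-states without an earlier $\chi$-state within $w/2$ are more than $w/2$ apart, and the same holds for those without a later one. So (i) applies to at most $2(4hN/w+1)$ states.

Each maximal interval of $Y$ has at least $w$ elements, so (ii) applies to at most $2(2hN/w+1)$ states. These counts remain valid for $w=\infty$, reading $h/w$ as $0$.

By (4), the total number of critical states is at most
$$\sum_{\text{wide}}\Big(\frac{12hN}{w}+4\Big)\le\frac{3N}4+4s<N.$$
Fix a $k\in[u+1..u+N]$ that is not critical for any wide subformula.

*Step 5: moving the state.* By Step 3, there is an integer $v\in[2kh+3h/2,\ 2kh+2h)$ clear of the range of $\tau$. Let $\tau'$ agree with $\tau$ except that $\tau'(k)=v$. Then $\tau'\in\mathcal C$. By (5), under $\tau'$ both $k-u-1$ and $k-u$ have $\mathrm{succ}_K$ equal to $k$. So $\tau'$ violates $\Phi_K$.

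Keep the atoms of the model and change its timing to $\tau'$. We show by induction that every subformula keeps its truth value at every state. This is clear for atoms, Boolean connectives and interval-free operators.

If $\langle J\rangle\chi$ is narrow, then under either timing no two distinct states have a time difference in $J$. So the subformula holds at $i$ iff $0\in J$ and $\chi$ holds at $i$.

If $\langle J\rangle\chi$ is wide, the $\chi$-states are unchanged by induction, and we claim that $Y$ is unchanged too. This is clear if $k$ is not a $\chi$-state. Otherwise, as (i) fails, there are $\chi$-states $k_1<k<k_2$ with $\tau(k_2)-\tau(k_1)\le w$. Then $(\tau(k_1)-J)\cup(\tau(k_2)-J)$ contains both $\tau(k)-J$ and $v-J$, which proves the claim. All states other than $k$ keep their times. As (ii) fails, $\tau(k)\in Y$ iff $v\in Y$. So the subformula keeps its truth value everywhere.

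Hence $\psi$ has a model with timing $\tau'$, a contradiction. Thus $s\ge\ell/48$, and $\psi$ has at least $\ell/96$ temporal subformulas. ∎

**Proof of Corollaries 1 and 2.** A formula equivalent to $\Phi_K$ satisfies the hypothesis of Theorem 2. Together with Theorem 1, this gives Corollary 1. In Corollary 2, the two theories have the same models, and hence the same equilibrium models. ∎

**Proof of Theorem 3.** By Lemma 3, there is a race formula $\theta$ that holds at state $0$ of a strict total trace iff $\varphi$ holds. Let $\mathcal B$ consist of an atom $m$ and an atom $r_\rho$ for each race subformula $\rho$ of $\theta$.

Obtain $\bar\theta$ from $\theta$ by replacing the outermost races by their atoms. Obtain $\bar\rho$ from $\rho$ by doing the same in its two arguments. Call a strict total trace *correct at $i$* if $r_\rho\leftrightarrow\bar\rho$ holds at $i$ for every $\rho$. By induction on the nesting of races, each strict total trace has exactly one expansion by the atoms $r_\rho$ that is correct everywhere. In this expansion, $\bar\theta$ and $\theta$ agree.

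Suppose that a formula $\mu$ holds at exactly one state $x$. Then $\langle(-\infty..-a]\rangle\mu$ holds at $j$ iff $\tau(j)\ge\tau(x)+a$. So $\mathrm{race}(\alpha,a;\beta,b)$ holds at $x$ iff
$$\langle\mathbb Z\rangle\Big(\alpha\wedge\langle(-\infty..-a]\rangle\mu\wedge\neg\langle(-\infty..b-a]\rangle\big(\beta\wedge\langle(-\infty..-b]\rangle\mu\big)\Big)$$
holds, at any state. Backward races are symmetric. Let $\check\rho$ be this formula for $\bar\rho$, and put
$$\mathit{err}=\langle\mathbb Z\rangle\Big(\mu\wedge\neg\langle[1..\infty)\rangle\mu\wedge\neg\langle(-\infty..-1]\rangle\mu\wedge\neg\bigwedge_\rho(r_\rho\leftrightarrow\check\rho)\Big).$$
On strict total traces, $\mathit{err}$ says that $\mu$ holds at exactly one state and that the trace is not correct there.

Now prime all atoms in $\bar\theta$, giving $\bar\theta'$. In $\mathit{err}$, prime all atoms outside $\mu$ and take $\mu=\neg m$, giving $\mathit{err}'$. Put
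$$\Theta=\bar\theta'\wedge\Box m'\wedge\bigwedge_\rho\Box(r_\rho'\to r_\rho)\wedge(\Box m\vee\mathit{err}').$$
This formula is hereditary. Passing from $\mathbf M$ to $\mathbf M^t$ preserves the first two conjuncts and makes the third true, and $\Box m$ then follows from $\Box m'$.

Let $\psi$ be obtained from $\Theta$ by Lemma 6. All steps are uniform. A strict trace $\mathbf M=(\langle\mathbf H,\mathbf T\rangle,\tau)$ is a model of $\psi$ iff the following three conditions hold:

1. $\mathbf M^t$ satisfies $\bar\theta$ at $0$ and has $m$ at every state;
2. $\mathbf H$ and $\mathbf T$ agree on all atoms $r_\rho$;
3. $\mathbf H$ has $m$ at every state, or it lacks $m$ at exactly one state and $\mathbf M^t$ is not correct there.

Consider a strict total model of $\Gamma\cup\{\psi\}$, and call the result of deleting $\mathcal B$ its *restriction*. If the model is incorrect at some state, deleting $m$ there gives a smaller model. If its restriction is not an equilibrium model of $\Gamma$, a smaller model of $\Gamma$, extended by the same atoms of $\mathcal B$, gives a smaller model of $\Gamma\cup\{\psi\}$. If neither is the case, then conditions 2 and 3 and the minimality of the restriction force $\mathbf H=\mathbf T$ in every model below it.

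Hence the strict equilibrium models of $\Gamma\cup\{\psi\}$ are exactly the everywhere correct expansions, with $m$ true throughout, of those strict equilibrium models of $\Gamma$ that satisfy $\varphi$. Each of the latter has exactly one such expansion. ∎
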